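# The Optimal Trade-off between Cut Similarity and the Cheeger Gap in Spectral Modification

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le proved that every graph $G$ is cut-similar, up to a polylogarithmic factor, to a graph $H$ whose second generalized eigenvalue approximates generalized conductance, up to another polylogarithmic factor, for every demand graph. We determine the optimal relation between the two factors. For every $\rho>1$, one can add $O(n)$ weighted edges to $G$ so that no cut grows by more than a factor $\rho$ and the ratio of conductance to eigenvalue is always

$$O\left(1+\frac{\ln n}{\ln\left(1+(\rho-1)/\ln n\right)}\right).$$

For every $\rho\ge 1+n^{-1/4}$ we prove a matching lower bound, valid for all graphs that are $\rho$-cut similar to the planar grid. In particular, the optimal ratio is $\Theta(\varepsilon^{-1}\log^2 n)$ when cuts are preserved within $1+\varepsilon$, and $\Theta(\log n/\log\log n)$ when they are preserved within $\log^c n$ for a fixed $c>1$.

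## 1 Introduction

A spectral clustering algorithm replaces a minimization over cuts by a minimization over real vectors. On an $n$-vertex graph the two optima can differ by a factor of order $n$. The same difficulty arises in constrained clustering, where cuts are measured against a second graph of demands and the relaxation is a generalized eigenvalue problem [6].

Koutis and Le [8] showed that most of this loss can be removed by changing the input. Their main theorem gives every graph a *spectral maximizer*: a graph with the same cuts up to a polylogarithmic factor, on which the relaxation loses only a polylogarithmic factor for all demands. They do not optimize these factors. This leaves open whether the cuts can be kept almost intact, and whether a polylogarithmic change in the cuts can make the relaxation accurate up to a constant.

The answers are yes and no, respectively. Both follow from a single formula for the accuracy that a given change in the cuts can buy, which we prove to be tight up to an absolute constant.

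## 2 The Trade-off: Overview and Context

We begin with the two quantities being traded. We then outline the proofs and relate them to earlier work.

### 2.1 Cut Similarity and the Cheeger Gap

Graphs are undirected and have nonnegative weights. The input $G=(V,E,w)$ is connected and has $n\ge2$ vertices. For a graph $A$, let $cut_A(S)$ be the weight of the edges leaving $S$. For an edge $e=uv$ put $|\nabla_e x|=|x_u-x_v|$, and let $\mathcal R(A,x)=\sum_e w_e|\nabla_e x|^2$. We write $A\preceq A'$ if $\mathcal R(A,x)\le\mathcal R(A',x)$ for all $x$. An inequality between cut functions is meant to hold for all sets.

A graph $H$ on $V$ is **$\rho$-cut similar** to $G$ if, after scaling $H$,

$$cut_G\le cut_H\le\rho\cdot cut_G. \tag{1}$$

For a nonzero graph $B$ on $V$, the generalized conductance and eigenvalue are

$$\phi(H,B)=\min_S\frac{cut_H(S)}{cut_B(S)},\qquad \lambda_2(H,B)=\min_x\frac{\mathcal R(H,x)}{\mathcal R(B,x)},$$

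where only positive denominators are allowed. Indicator vectors show that $\lambda_2\le\phi$. The **Cheeger gap** of $H$ is

$$gap(H)=\sup_B\ \phi(H,B)/\lambda_2(H,B)\ \ge 1.$$

It does not change when $H$ is scaled. By scaling $B$, it is also the least $\gamma$ such that

$$cut_B\le cut_H\quad\Longrightarrow\quad B\preceq\gamma H. \tag{2}$$

In these terms, Theorem 3.3 of [8] says that $\rho$ and $gap(H)$ can both be polylogarithmic.

### 2.2 Trees for the Upper Bound, Grids for the Lower Bound

The maximizer of [8] is the Schur complement of a tree that approximates the cuts of $G$. If the tree has approximation factor $\alpha$ and diameter $\Delta$, the maximizer is $\alpha\Delta$-cut similar to $G$. A careful accounting of their argument bounds its gap by $\Delta$.

We change this construction in three ways. First, we build a tree for which $\alpha$ and $\Delta$ are both $O(\log n)$. Second, we add a multiple of the Schur complement to $G$, which allows $\rho$ to approach $1$. Third, when $\rho$ is large, we replace small pieces of the tree by trees with geometrically changing weights. Each such piece contributes only a constant to the gap, whatever its diameter.

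The lower bound cannot assume that $H$ comes from a tree. The grid has $\Theta(\log n)$ length scales, and the edges of $H$ at all these scales cross the same straight cuts. A typical scale therefore receives only an $O(\rho/\log n)$ share of the allowed weight. We use this to build a flow in $H$ that meets a new bottleneck once every $O(\log(2+\rho/\log n))$ scales. The bottlenecks add up in the quadratic form, while the congestion of the flow stays bounded.

### 2.3 Contributions and Earlier Work

Our main result, Theorem 3.3, gives the following worst-case values.

| Cut similarity $\rho$ | Optimal Cheeger gap |
|---|---|
| $1+\varepsilon$, with $n^{-1/4}\le\varepsilon\le1$ | $\Theta(\varepsilon^{-1}\log^2n)$ |
| $\log n$ | $\Theta(\log n)$ |
| $\log^cn$, with $c>1$ fixed | $\Theta(\log n/\log\log n)$ |
| $n^{\delta}$, with $0<\delta\le1$ fixed | $\Theta(1/\delta)$ |

Cut-approximating trees originate with Räcke [9]. Räcke and Shah [10] obtained $\alpha=O(\log n\log\log n)$ with logarithmic height. With their tree, the maximizer of [8] has similarity $O(\log^2n\log\log n)$ and gap $O(\log n)$. We obtain that gap at similarity $O(\log n)$, and a sublogarithmic gap as soon as $\rho/\log n\to\infty$. Adding tree maximizers to $G$ already appears in the heuristic of [8].

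Recently Hajiaghayi [7] proved that $\alpha=O(\log n)$ is attainable and optimal. The statement of his theorem does not bound the diameter, which we need. Our Theorem 3.1 borrows his method: a potential with an entropy term and a size term, the move that separates two colors, and a tangent estimate for the logarithm. To control the height, we allow arbitrary degrees, round the size term, and insert one extra node below each cluster. The comparison of edges with tree paths comes from support theory [4], as in [8].

We know of no earlier lower bound for this trade-off. The closest work is that of Anari and Oveis Gharan [1], who study how far a matrix dominated by the cuts of a graph can reduce effective resistances. Our lower bounds are guided by two classical facts of potential theory. Points have zero capacity at the critical exponent, and so do sets of finite Hausdorff measure in the critical dimension (see [5]). The proofs use neither fact.

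## 3 Shallow Approximators and Optimal Cheeger Inequalities

This section states the results. The upper bounds are proved in Section 3.4 and the lower bound in Section 4.

### 3.1 Definitions

Let $\mathcal T$ be a tree with positive weights whose node set contains $V$. For $S\subseteq V$, put $\kappa_{\mathcal T}(S)=\min\{cut_{\mathcal T}(S'):S'\cap V=S\}$.

**Definition 3.1** (Cut approximator). *$\mathcal T$ is an $\alpha$-cut approximator for $G$ if $cut_G\le\kappa_{\mathcal T}\le\alpha\cdot cut_G$.*

**Definition 3.2** (Supporting tree). *$\mathcal T$ is $\Delta$-supporting if $\mathcal R(B,z|_V)\le\Delta\cdot\mathcal R(\mathcal T,z)$ for all vectors $z$ and all graphs $B$ on $V$ with $cut_B\le\kappa_{\mathcal T}$.*

**Definition 3.3** (Schur complement). *For a connected graph $A$ and a nonempty set $F$ of its vertices, $Sc(A,F)$ is the graph on $F$ with*

$$\mathcal R(Sc(A,F),x)=\min\{\mathcal R(A,z):z|_F=x\}.$$

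It is standard that this minimum is the quadratic form of a graph with nonnegative weights; see [8].

### 3.2 Properties of Cut Approximators

Let $L=\lceil\log_2n\rceil$.

**Theorem 3.1** (Shallow approximator). *Every $G$ has a rooted $576L$-cut approximator with leaf set $V$ and height at most $2L$.*

**Theorem 3.2** (Trading cuts for support). *Suppose $G$ has a rooted $\alpha$-cut approximator with leaf set $V$ and height $h$. Then, for every integer $k\ge1$, it has a $16^k\alpha$-cut approximator that is $12\left(1+2(h+L)/k\right)$-supporting.*

### 3.3 The Optimal Cheeger Inequality

Define

$$\Gamma(n,\rho)=1+\frac{\ln n}{\ln\left(1+(\rho-1)/\ln n\right)}.$$

**Theorem 3.3** (Optimal trade-off). *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For every $G$ and every $\rho>1$, there is a graph $H$ satisfying (1), obtained by adding $O(n)$ weighted edges to $G$, such that for all $B$,*

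$$\lambda_2(H,B)\le\phi(H,B)\le C\,\Gamma(n,\rho)\,\lambda_2(H,B).$$

*(b) If $G$ is the square grid on $n$ vertices and $\rho\ge1+n^{-1/4}$, then every $H$ satisfying (1) has $gap(H)\ge c\,\Gamma(n,\rho)$.*

Part (a) and (2) also sharpen the domination property for which maximizers are named.

**Corollary 3.1** (Maximizers with almost exact cuts). *For $0<\varepsilon\le1$, every $G$ has a graph $H$ satisfying (1) with $\rho=1+\varepsilon$ such that $\tilde G\preceq O(\varepsilon^{-1}\log^2n)\,H$ whenever $cut_{\tilde G}\le cut_G$.*

Proposition 4.1 shows that this factor is also optimal for $\varepsilon\ge n^{-1/4}$.

**Remark.** Our proof of Theorem 3.1 is existential. The remaining steps of the construction take polynomial time. For polynomially bounded integer weights, one can start from the $O(\log^4n)$-cut approximator of logarithmic height in [3]. The bound (6) below then gives the optimal gap in polynomial time for all $\rho\ge\log^5n$.

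### 3.4 Proofs

*Proof.* (of Theorem 3.1) A *hierarchy* is a laminar family of nonempty subsets of $V$ that contains $V$ and all singletons. The *rank* of a set is $r(S)=\lceil\log_2|S|\rceil$. For a member $S\ne V$, we always write $P$ for its parent. Let $w_S$ be the weight of the edges from $S$ to $P\setminus S$, let $o_S$ be the weight from $S$ to $V\setminus P$, and put $b_S=w_S+o_S=cut_G(S)>0$.

Let $\psi(w,o)=w\ln(1+o/w)$, with $\psi(0,o)=0$. This function is concave and homogeneous, hence superadditive. It is nondecreasing in both arguments and $1$-Lipschitz in $o$. Choose a hierarchy that minimizes

$$\Pi=\sum_{S\ne V}\big(\psi(w_S,o_S)+2w_S\,r(P)\big),$$

and that has the fewest members among the minimizers.

**Step 1: height.** Suppose $r(S)=r(P)$ for some $S$. Then $S$ is not a singleton, and we may delete it. Let $S_i$ be its children, with parameters $w_i,o_i$, and let $a_i$ be the weight from $S_i$ to $P\setminus S$. After the deletion, $S_i$ has parameters $(w_i+a_i,o_i-a_i)$. Since $\sum a_i=w_S$, the sum of the rank terms is unchanged.

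The ratio $(o_i-a_i)/(w_i+a_i)$ is at most both $o_i/w_i$ and $(o_i-a_i)/a_i$. Hence

$$\psi(w_i+a_i,o_i-a_i)\le\psi(w_i,o_i)+\psi(a_i,o_i-a_i).$$

By superadditivity the last terms sum to at most $\psi(w_S,o_S)$. So the deletion does not increase $\Pi$, contrary to our choice. Ranks therefore increase strictly towards the root, and each vertex lies in at most $L$ members other than $V$.

**Step 2: a consequence of minimality.** Fix $\emptyset\ne X\subsetneq V$ and color the vertices by membership in $X$. For each non-singleton member $P$, choose a color that occupies at most half of $P$ and call it *minor* in $P$. The other color is *major*.

When we consider an edge leaving $S$, we give it the color of its endpoint in $S$. Split $w_S,o_S,b_S$ into parts $w_S^\pm,o_S^\pm,b_S^\pm$, where $+$ and $-$ denote the major and minor colors of the parent $P$. We claim that

$$\sum_{S\ne V}g_S\le12L\cdot cut_G(X),\qquad\text{where } g_S=w_S^-+w_S\,b_S^-/b_S. \tag{3}$$

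Consider the hierarchy consisting of $V$ and all nonempty sets $S\cap X$ and $S\setminus X$. The members $X$ and $V\setminus X$ together contribute $4L\cdot cut_G(X)$ to its potential. Every other non-root member is a color class $S^\pm$ of some $S\neq V$. Taking the largest such $S$, its parent is the corresponding color class $P^\pm$.

The first parameter of $S^\pm$ is at most $w_S^\pm$. The second exceeds $o_S^\pm$ by at most the weight of the bichromatic edges at $S^\pm$. By Step 1, these excesses total at most $2L\cdot cut_G(X)$. Also $r(P^-)\le r(P)-1$. Minimality of $\Pi$ now gives

$$0\le6L\cdot cut_G(X)+\sum_{S\ne V}\big(\psi(w_S^+,o_S^+)+\psi(w_S^-,o_S^-)-\psi(w_S,o_S)-2w_S^-\big). \tag{4}$$

For every $z>0$, the inequality $\ln y\le y-1$ gives $\psi(w,o)\le w(\ln z-1)+(w+o)/z$. If $w_S>0$, apply this with $z=b_S/w_S$ to the major part and with $z=e\,b_S/w_S$ to the minor part. The result is

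$$\psi(w_S^+,o_S^+)+\psi(w_S^-,o_S^-)\le\psi(w_S,o_S)+w_S^--(1-1/e)\,w_Sb_S^-/b_S.$$

So each summand in (4) is at most $-g_S/2$. This is also true when $w_S=0$, and (3) follows.

**Step 3: the tree.** Call $S$ *attached* if $w_S\ge b_S/8$, and *loose* otherwise. Below each $P$ that has attached children, insert a node $P^\circ$ representing their union, and make them children of $P^\circ$. If $P^\circ=V$, identify it with the root. Give the edge above each node the weight $cut_G$ of the set it represents.

The resulting tree $\mathcal T$ does not depend on $X$ and has height at most $2L$. Routing the edges of $G$ along tree paths loads every tree edge with exactly its weight. Hence $cut_G\le\kappa_{\mathcal T}$.

To bound $\kappa_{\mathcal T}(X)$, label the nodes with colors from the top down:

- The root gets its major color, and $P^\circ$ gets the major color of $P$.
- An attached $S$ gets a color that carries at least half of $b_S$.
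- A loose $S$ gets the label of $P$, unless the other color carries at least $3b_S/4$. In that case it gets the other color.

Every leaf receives its own color. Charge $b_S$ to $S$ if the edge above $S$ is cut by the labeling. The edge $PP^\circ$ is cut only if $P$ is labeled with its minor color. In that case, charge a further $o_S$ to each attached child and $w_S$ to each loose child. These further charges cover $cut_G(P^\circ)$.

Let $m_S$ be the part of $b_S$ whose color differs from the label of $S$. Let $i_S$ be the part of $o_S$ whose color differs from the label of $P$. The values $i_S$ of the children of $P$ sum to $m_P$, and $m$ vanishes at the root and at the leaves. Hence $\sum_{S\ne V}(i_S-m_S)=0$. We show that

$$\text{charge}(S)\le3(i_S-m_S)+48g_S. \tag{5}$$

*Case 1: $S$ is attached.* Here $m_S\le b_S^-\le8g_S$. The first charge occurs only if $b_S\le2b_S^-$. The second, when it occurs, is $o_S\le i_S+b_S^-$. The total is at most $i_S+3b_S^-\le3(i_S-m_S)+6b_S^-$.

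*Case 2: $S$ is loose and its label differs from that of $P$.* Here $i_S\ge3b_S/4-w_S\ge5b_S/8$ and $m_S\le b_S/4$. The charge is at most $9b_S/8\le3(i_S-m_S)$.

*Case 3: $S$ is loose and has the label of $P$.* If this label is major in $P$, the charge is zero and $m_S-i_S=w_S^-\le g_S$. If it is minor, then $b_S^->b_S/4$, so $w_S\le4g_S$. The charge is then $w_S$, and $m_S-i_S\le w_S$.

Thus (5) holds in all cases. Summing it and using (3) gives $\kappa_{\mathcal T}(X)\le576L\cdot cut_G(X)$. □

**Lemma 3.1** (Tree routing). *If $cut_B\le\kappa_{\mathcal T}$, then routing the edges of $B$ along tree paths loads each tree edge with at most its weight. Consequently, a tree of diameter $\Delta$ is $\Delta$-supporting.*

*Proof.* Let $S$ be the part of $V$ on one side of a tree edge $e$. The load of $e$ is $cut_B(S)\le\kappa_{\mathcal T}(S)\le w_e$. For the second claim, apply Cauchy–Schwarz along each path and sum. □

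*Proof.* (of Theorem 3.2) For a node $u$ of the given tree $\mathcal T$, let $n_u$ be the number of leaves in its subtree, and put $\theta(u)=\text{depth}(u)+\log_2(n/n_u)$. Remove the edges whose ends have different values of $\lfloor\theta/k\rfloor$, and call the remaining components *pieces*.

The function $\theta$ increases downwards and lies in $[0,h+L]$. So a path meets at most $p=1+2(h+L)/k$ pieces. A piece with top node $a$ spans at most $k$ depths, and all its nodes have $n_u>2^{-k}n_a$. It therefore has at most $m=k2^k$ nodes.

We replace each piece $A$ by its single-linkage tree, defined as follows. Round the weights of $A$ up to powers of $4$. Take, over all thresholds $t$, the components formed by the edges of rounded weight at least $t$. They form a laminar family, and so a rooted tree $A'$ whose leaves are the nodes of $A$. For a component $Y\ne A$, let $t(Y)$ be the largest rounded weight of an edge of $A$ leaving $Y$. Give the edge above $Y$ the weight $m\,t(Y)$. The parent of $Y$ is its component at threshold $t(Y)$. Hence the weights of $A'$ drop by a factor of at least $4$ at each step upwards.

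Let $X$ be a nontrivial set of nodes of $A$, and let $t$ be the largest rounded weight of an edge of $A$ that it cuts. Then $t/4\le cut_A(X)\le mt$. Every edge on the path of $A'$ between the ends of that edge has weight at least $mt$, so $\kappa_{A'}(X)\ge mt$. On the other hand, $X$ splits no component at threshold $4t$. Cutting the edges above these components gives $\kappa_{A'}(X)\le m^2t$. Thus

$$cut_A\le\kappa_{A'}\le4m^2\,cut_A\le16^k\,cut_A.$$

Let $\mathcal T'$ consist of the trees $A'$ and the edges removed at the start. It is a tree, and $\kappa_{\mathcal T}\le\kappa_{\mathcal T'}\le16^k\kappa_{\mathcal T}$.

Now let $cut_B\le\kappa_{\mathcal T'}$ and route $B$ in $\mathcal T'$. Each path splits into at most $3p$ segments. Each segment is either a single edge between pieces or a vertical path in some $A'$. For a segment with edges $e_0,e_1,\dots$, listed from the top, Cauchy–Schwarz gives

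$$\Big(\sum_i|\nabla_{e_i}z|\Big)^2\le\sum_i2^{i+1}|\nabla_{e_i}z|^2.$$

A path in which $e$ has position $i$ also uses the edge $i$ steps above $e$. By Lemma 3.1, such paths have total weight at most $4^{-i}w_e$. Since $\sum_i2^{i+1}4^{-i}=4$, we obtain $\mathcal R(B,z|_V)\le12p\,\mathcal R(\mathcal T',z)$. □

*Proof.* (of Theorem 3.3(a)) Let $\mathcal T$ be any $\Delta$-supporting $\alpha'$-cut approximator, and let $A=Sc(\mathcal T,V)$. By Batson, Spielman and Srivastava [2], every graph $A$ on $n$ vertices admits a graph $H_0$ with $O(n)$ edges such that $A/2\preceq H_0\preceq A$. For $t>0$ put $H=G+tH_0$.

Definition 3.3 gives $cut_{H_0}\le cut_A\le\kappa_{\mathcal T}$. Hence

$$cut_G\le cut_H\le(1+t\alpha')\,cut_G\qquad\text{and}\qquad cut_H\le(1+t)\,\kappa_{\mathcal T}.$$

If $cut_B\le cut_H$, then Definitions 3.2 and 3.3 give $B\preceq(1+t)\Delta A\preceq2\Delta(1+1/t)H$. By (2), $gap(H)\le2\Delta(1+1/t)$.

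Now start from an $\alpha$-cut approximator of height $O(\log n)$, and put $u=(\rho-1)/\alpha$. If $u\le16$, use this tree with $t=u$. By Lemma 3.1 the gap is $O(\log n/u)$. If $u>16$, use the tree of Theorem 3.2 with $k=\lfloor\log_{16}u\rfloor$, and take $t=1$. The gap is then $O(1+\log n/k)$. In both cases (1) holds and

$$gap(H)=O\left(1+\frac{\ln n}{\ln(1+(\rho-1)/\alpha)}\right). \tag{6}$$

Theorem 3.1 allows $\alpha\le C_0\ln n$ for a constant $C_0\geq 1$. Since $\ln(1+y/C_0)\ge\ln(1+y)/C_0$, the claim follows. □

## 4 A Matching Lower Bound

In this section $G$ is the unit-weight grid on $\{0,\dots,N-1\}^2$, so $n=N^2$, and $H$ is any graph satisfying (1). Since $gap(H)\ge1$, we may assume that $N$ is large.

**Proposition 4.1** (Small distortion). *If $\rho-1\ge N^{-1/2}$, there are a graph $B$ with $cut_B\le cut_G$ and a vector $x$ such that $\mathcal R(B,x)/\mathcal R(H,x)=\Omega\big(\log^2N/(\rho-1)\big)$.*

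**Proposition 4.2** (Large distortion). *$gap(H)=\Omega\big(\log N/\log(2+\rho/\log N)\big)$.*

Theorem 3.3(b) follows from Proposition 4.1 and (2) when $\rho-1\le\ln n$, and from Proposition 4.2 otherwise.

Let $|e|$ be the $\ell_1$ distance between the ends of $e$. Summing over the $2(N-1)$ straight cuts of the grid shows that

$$cut_A\le\beta\cdot cut_G\quad\Longrightarrow\quad\sum_{e\in A}w_e|e|\le2\beta N^2. \tag{7}$$

### 4.1 Small Distortion

*Proof.* (of Proposition 4.1) Put $\varepsilon=\rho-1$. For a grid edge $uv$ we have $cut_G(\{u,v\})\le6$, and so

$$2w_H(uv)=cut_H(\{u\})+cut_H(\{v\})-cut_H(\{u,v\})\ge2-6\varepsilon.$$

The graph $H_1$ formed by the non-grid edges of $H$ therefore satisfies $cut_{H_1}\le4\varepsilon\cdot cut_G$.

For $y\in\mathbb Z$ let $g_s(y)=\max(0,1-|y|/s)$. Let $g=\sum_sg_s$, where $s$ ranges over the $m=\Theta(\log N)$ powers of two in $[\sqrt N,N/4]$. For an integer $r\ge0$ we have $\|g_s(\cdot+r)-g_s\|_2\le2\min(\sqrt s,r/\sqrt s)$. Summing the geometric series gives

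$$\|g(\cdot+r)-g\|_2^2=O\big(\min(r,\ r^2/\sqrt N)\big).$$

For each column $a$, define $x^a(u_1,u_2)=g(u_1-a)$. Use the second bound for the grid edges of $H$ and the first for $H_1$. By (7),

$$\sum_a\mathcal R(H,x^a)=O(\rho N^2/\sqrt N+\varepsilon N^2)=O(\varepsilon N^2).$$

Fix $a$ with $\mathcal R(H,x^a)=O(\varepsilon N)$, and a column $a'$ with $|a-a'|\ge N/4$. Let $B$ have one unit edge in each row, joining columns $a$ and $a'$. These edges can be routed along disjoint paths of $G$, so $cut_B\le cut_G$. Finally, $\mathcal R(B,x^a)=Nm^2$. □

### 4.2 A Tree inside the Grid

For Proposition 4.2, the demand graph will come from a flow.

**Lemma 4.1.** *Let $\delta\in\mathbb R^V$ have sum zero, and suppose that $\delta(X)\le C_1\,cut_H(X)$ for all $X\subseteq V$. Then, for all $f$,*

$$\langle\delta,f\rangle^2\le C_1\,gap(H)\cdot\tfrac12\|\delta\|_1\cdot\mathcal R(H,f).$$

*Proof.* By max-flow min-cut, $\delta$ can be routed in $H$ with congestion $C_1$. Decompose the flow into source-to-sink paths of total value $\|\delta\|_1/2$, discarding cycles. For each path, give $B$ an edge between its ends, weighted by its value. Then $cut_B\le C_1\,cut_H$. Cauchy–Schwarz gives $\langle\delta,f\rangle^2\le\frac12\|\delta\|_1\mathcal R(B,f)$. Now apply (2). □

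Let $h=\lfloor\log_{81}(N/2)\rfloor$. We define a tree $\mathcal T$ of square *boxes* of grid vertices. The root is a square of side $81^h$, whose position is chosen below. A box of side $81s$ is divided into $81\times81$ cells of side $s$, indexed from $0$. Its children are the $729$ cells whose two indices are both $1$ modulo $3$. The leaves are single vertices and form a set $F$.

Let $c_Q$ be the side of the box $Q$, and give the tree edge above $Q$ the weight $c_Q$. Let $3Q$ be the concentric square of side $3c_Q$. The squares $3Q$ at any one depth are disjoint.

Put $W=Sc(H,F)$ and $k(Q)=cut_W(Q\cap F)/c_Q$. Let $k_j$ be the average of $k$ over the boxes at depth $j$.

**Lemma 4.2.** *(i) For every $X\subseteq V$ there is a function $\chi$ on the boxes, equal to $1_X$ on $F$, such that $\sum_{e\in\mathcal T}w_e|\nabla_e\chi|\le3645\cdot cut_G(X)$.*

*(ii) The root can be positioned so that $\sum_jk_j=O(\rho)$.*

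*Proof.* (i) Let $\chi(Q)$ be the fraction of the leftmost column of $Q$ that lies in $X$. Let $Q$ be a child of $P$, of side $s$. Take the lower left corner of $P$ as the origin, and let $(p,q)$ be the lower left corner of $Q$. For independent uniform $i\in\{0,\dots,s-1\}$ and $j\in\{0,\dots,80\}$, consider the walk with five straight legs

$$(p,q+i)\to(p-1-i,q+i)\to(p-1-i,i)\to(i,i)\to(i,js+i)\to(0,js+i).$$

Its ends are uniform on the leftmost columns of $Q$ and $P$. For every edge it uses, $P$ is the smallest box containing both endpoints. The line containing a leg determines $i$, so a given edge lies on a given leg with probability at most $1/s$.

Thus $s|\chi(Q)-\chi(P)|$ is at most five times the number of edges cut by $X$ whose smallest box is $P$. Sum over the $729$ children and over all $P$.

(ii) Choose the lower left corner of the root uniformly in $\{0,\dots,\lfloor N/2\rfloor-1\}^2$. For a box $Q$ of side $s$, consider the function $\max(0,1-\text{dist}_\infty(\cdot,Q)/s)$. On $F$ it equals the indicator of $Q$, so its energy in $H$ is at least $cut_W(Q\cap F)$.

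Along an edge $e$ this function changes by at most $\min(1,|e|/s)$. It changes only if $e$ has an end in $3Q$, which has probability $O(s^2/N^2)$. Hence

$$\mathbb E\,k(Q)=O(N^{-2})\sum_{e\in H}w_e\min(s,|e|^2/s).$$

The sum of $\min(s,|e|^2/s)$ over the powers $s$ of $81$ is $O(|e|)$. The claim follows from (7). □

Fix such a position. From now on we identify a box with its set of leaves, and write $\bar x(Q)$ for the average of $x$ over that set. Let $K=81^r$, where $r\ge1$ is the least integer with $K\ge400\sum_jk_j/h$. Then $\log K=O(\log(2+\rho/\log N))$. Put

$$t=54r,\qquad d=81^t=K^{54},\qquad D=729^t=K^{81},\qquad\nu=K^{-2}.$$

For a box $P$ with more than $t$ levels below it, we use two sets of descendants:

- $\mathcal Q(P)$ consists of the $K^6$ boxes $4r$ levels below $P$. Each has side $c_P/K^4$.
- $\mathcal D(P)$ consists of the $D$ boxes $t$ levels below $P$. Each has side $c_P/d$.

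### 4.3 Creating One Bottleneck

The next lemma produces a source distribution $p$ and a function $x$ of small energy that is large on these sources. It also routes $p$ to a well-spread distribution $q$. The sources can be confined to any prescribed two thirds of $\mathcal D(P)$.

**Lemma 4.3.** *Let $W'$ be a set of edges of $W$ with both ends in $P$. For $u\in P$, let $\beta_u$ be the weight of the edges of $W$ at $u$ that are not in $W'$. Suppose that $\sum_u\beta_u\le Kc_P/16$ and that the average of $k$ over $\mathcal Q(P)$ is at most $K/16$. Let $A\subseteq\mathcal D(P)$ have size $2D/3$.*

*Then there are a function $x:F\to[0,1]$ vanishing outside $P$, and probability distributions $p$ on $A$ and $q$ on $\mathcal D(P)$, with the following properties.*

*(i) $\mathcal R(W,x)\le4\nu c_P$ and $\sum_Up_U\,\bar x(U)\ge1/16$.*

*(ii) $p_U\le1/d$ and $q_U\le K/(\nu D)$ for all $U$.*

*(iii) The demand $\nu c_P(p-q)$ can be routed using $W'$ and the tree edges below $\mathcal D(P)$. An edge $e\in W'$ carries at most $w_e|\nabla_ex|$. A tree edge whose lower end is $i\geq1$ levels below $\mathcal D(P)$ carries at most $9^{-i}$ times its weight.*

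*Proof.* Divide all weights by $c_P$. Build a network on the leaves of $P$ and the nodes $U\in\mathcal D(P)$. It contains $W'$ and, for each $U$, a star joining $U$ to its leaves by equal edges of total weight $1/d$. Put $\tau=K/D$. Let $\mathcal E(x)=x^T\mathcal Lx$ be the quadratic form of this network plus $\tau\sum_Ux_U^2$. The matrix $\mathcal L$ is a grounded Laplacian, so it is positive definite and has a nonnegative inverse.

**Choosing the candidates.** Extend $\beta$ by zero to $\mathcal D(P)$. Summing the coordinates of $\mathcal L(\mathcal L^{-1}\beta)=\beta$ gives $\tau\sum_U(\mathcal L^{-1}\beta)_U\le K/16$. So at most $D/16$ nodes $U$ have $(\mathcal L^{-1}\beta)_U>1$. Remove them from $A$.

Call $Q\in\mathcal Q(P)$ *light* if $k(Q)\le K$. At most $D/16$ nodes $U$ lie below boxes that are not light. Remove these too. The remaining set $A_0$ has at least $D/2$ nodes.

For a set $\mathcal S$ of light boxes, let $A_0(\mathcal S)$ be the nodes of $A_0$ below them. For $\eta\ge\tau$ define

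$$val(\mathcal S,\eta)=\min_x\Big(\mathcal E(x)+\eta\sum_{U\in A_0(\mathcal S)}(1-x_U)^2\Big).$$

By truncation, the minimizer takes values in $[0,1]$. Taking the pointwise maximum of two minimizers shows that $val$ is subadditive in $\mathcal S$.

The indicator of the leaves and nodes below a light box $Q$ gives $val(\{Q\},\eta)\le K^{-3}+K^{-5}<\nu$. For the set of all light boxes, the value is at least $|A_0|\tau/2\ge\nu$, because $\tau y^2+\eta(1-y)^2\ge\tau/2$ for all $y$.

**Choosing $\eta$.** Let $m(\eta)$ be the least size of a set $\mathcal S$ with $val(\mathcal S,\eta)\ge\nu$. We have shown that $2\le m(\eta)\le K^6$. Let $i\geq 0$ be the first index with $m(12^{i+1}\tau)>m(12^i\tau)/2$, and put $\eta=12^i\tau$. Then $2^i\le K^6$, and so

$$\eta\le K^{24}\tau=\nu/d.$$

Fix $\mathcal S$ of size $m(\eta)$ with $val(\mathcal S,\eta)\ge\nu$. It is a union of two smaller sets. It is also a union of at most three sets of size at most $m(\eta)/2$. Subadditivity gives

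$$\nu\le val(\mathcal S,\eta)<2\nu,\qquad val(\mathcal S,12\eta)<3\nu.$$

Let $x$ and $x'$ be the minimizers for $\eta$ and $12\eta$. Put $\sigma_U=\eta(1-x_U)$ on $A_0(\mathcal S)$, and $\sigma=0$ elsewhere. The optimality condition is $\mathcal Lx=\sigma$. Hence $\mathcal E(x)=\langle\sigma,x\rangle$, and the total mass $s=\sum_U\sigma_U$ equals $val(\mathcal S,\eta)$. Define

$$p_U=\sigma_U/s,\qquad q_U=\tau x_U/s.$$

Both are probability distributions, and (ii) holds. The function in the statement is the restriction of $x$ to the leaves, extended by zero outside $P$.

**Proof of (i).** An edge $uv$ outside $W'$ has $|x_u-x_v|^2\le x_u+x_v$. By the choice of $A_0$,

$$\mathcal R(W,x)\le\mathcal E(x)+\langle\beta,x\rangle=\mathcal E(x)+\langle\mathcal L^{-1}\beta,\sigma\rangle\le2s\le4\nu.$$

Next, two applications of Cauchy–Schwarz give

$$s=x^T\mathcal Lx'+\eta\sum_{U\in A_0(\mathcal S)}(1-x_U)(1-x'_U)\le\sqrt{3\nu\,\mathcal E(x)}+\sqrt{s\nu/4}.$$

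The last term is at most $s/2$. So $\mathcal E(x)\ge s^2/(12\nu)\ge s/12$, which says that $\sum_Up_Ux_U\ge1/12$.

The star at $U$ has energy at least $(x_U-\bar x(U))^2/d$. Since $p_U\le\nu/(ds)$,

$$\sum_Up_U(x_U-\bar x(U))^2\le\nu\,\mathcal E(x)/s\le K^{-2}.$$

Therefore $\sum_Up_U\bar x(U)\ge1/12-1/K\ge1/16$.

**Proof of (iii).** Since $\mathcal Lx=\sigma$, the electrical flow of $x$ on the edges of the network routes $s(p-q)$. Scale it by $\nu/s\le1$, and send the flow of each star edge along the corresponding tree path. A tree edge $i$ levels below $U$ then carries at most $729^{-i}/d$, while its weight is $81^{-i}/d$. □

### 4.4 Bottlenecks in Series

*Proof.* (of Proposition 4.2) Let $M=\lfloor h/t\rfloor-1$. It suffices to show that $gap(H)=\Omega(h/t)$. Since $gap(H)\ge1$, we may assume $M\ge400$, and then $M\ge h/(2t)$.

**The starting box.** We work at the depths $j_0+it$ for $0\le i\le M$, with an offset $0\le j_0<t$. At the last of these depths put $\Xi=0$. At the others define

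$$\xi(P)=\frac1K\Big(k(P)+\operatorname*{avg}_{Q\in\mathcal Q(P)}k(Q)\Big),\qquad\Xi(P)=\xi(P)+\operatorname*{avg}_{U\in\mathcal D(P)}\Xi(U).$$

Averaged over $j_0$ and over the boxes at depth $j_0$, the value of $\Xi$ is at most $2\sum_jk_j/(Kt)\le h/(200t)$. So we can fix $j_0$ and a box $P_0$ at that depth with $\Xi(P_0)\le M/100$. Write $c_0=c_{P_0}$.

**The rounds.** In round $0$ only $P_0$ is *active*. Each active box $P$ of a round $i<M$ will receive a function $x_P:F\to[0,1]$ supported in $P$. It will also select $d$ boxes of $\mathcal D(P)$ to be active in round $i+1$. Thus the sides of the active boxes sum to $c_0$ in every round.

For an active $P$, define the following sums over its active proper ancestors $P'$:

$$f_P=\sum_{P'}x_{P'},\qquad\ell_P(e)=\sum_{P'}|\nabla_ex_{P'}|\quad(e\in W).$$

We measure the load that earlier rounds have left on $P$, and on each $U\in\mathcal D(P)$, by

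$$z(P)=\frac1{c_P}\sum_{u\in P}\sum_{e\ni u}w_e\ell_P(e)^2,\qquad y(U)=\frac1{c_U}\sum_{u\in U}\sum_{e\ni u}w_e\ell_P(e)^2.$$

The average of $y$ over $\mathcal D(P)$ is $z(P)\,d/D$. Give each $U\in\mathcal D(P)$ the score

$$sc(U)=\bar f_P(U)-\Xi(U)-y(U)/\nu.$$

Call $P$ *good* if $\xi(P)+z(P)/K\le1/16$.

If $P$ is good, let $W'$ consist of the edges inside $P$ with $\ell_P(e)<1$. Then $\sum_u\beta_u\le c_P(k(P)+z(P))$, so the hypotheses of Lemma 4.3 hold. Apply the lemma with $A$ the $2D/3$ boxes of highest score. Let $x_P,p,q$ be its output, and put $\pi=p/3+1_A/D$. The distribution $\pi$ is obtained from the uniform one by moving the mass outside $A$ into $A$. So its mean score is at least the uniform mean.

If $P$ is not good, put $x_P=0$ and let $\pi$ be uniform. In both cases $d\pi_U\le1$ for all $U$, and

$$\sum_U\pi_U\big(sc(U)+\bar x_P(U)\big)\ge\operatorname*{avg}_{U\in\mathcal D(P)}sc(U)+\frac1{48}-\xi(P)-\frac{z(P)}K. \tag{8}$$

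We now round $d\pi$. Consider the vectors in $[0,1]^{\mathcal D(P)}$ whose sum below $Q$ lies between $\lfloor d\pi(Q)\rfloor$ and $\lceil d\pi(Q)\rceil$, for every box $Q$ from $P$ down to $\mathcal D(P)$. These constraints are laminar, so they define an integral polytope, and it contains $d\pi$. Choose a vertex at which the linear function with coefficients $sc(U)+\bar x_P(U)$ is at least its value at $d\pi$. This vertex selects the $d$ boxes that become active.

Let $f=\sum_Px_P$. Let $\delta$ be $\nu c_0$ times the difference of two distributions: the uniform distribution on the leaves of the active boxes of round $M$, minus the uniform distribution on $P_0$. We estimate $\langle\delta,f\rangle$, the energy of $f$, and the congestion of $\delta$.

**The value of $\langle\delta,f\rangle$.** Let $\mu_i$, $z_i$ and $y_i$ be the averages of $\bar f_P(P)-\Xi(P)$, $z(P)$ and $y(P)$ over the active boxes of round $i$, where $y_i$ is defined for $i\ge1$. We have $z_0=0$.

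For a box $U$ selected by $P$, $\ell_U(e)^2\le2\ell_P(e)^2+2|\nabla_ex_P|^2$. With Lemma 4.3(i), this gives

$$z_i\le2y_i+16\nu\qquad(i\ge1).$$

Since $d/(D\nu)\le1/K$, inequality (8) and the choice of the rounding give

$$\mu_{i+1}-y_{i+1}/\nu\ge\mu_i+1/48-2z_i/K.$$

Sum this over $i<M$, and put $Y=\sum_{i=1}^My_i$. Using $\mu_0\ge-M/100$ and $K\ge81$, we get

$$\mu_M\ge-\frac M{100}+\frac M{48}+\frac Y\nu-\frac{4Y+32\nu M}K\ge\frac M{100}+\frac Y{2\nu}.$$

Now $\mu_M$ is the average of $f$ over the leaves of the last active boxes, so $\mu_M\le M$. Hence $Y\le2\nu M$ and $\sum_iz_i\le20\nu M$. Also $\bar f(P_0)\le\sum_i(d/D)^i\le2$. Therefore

$$\langle\delta,f\rangle\ge\nu c_0(M/100-2)\ge\nu c_0M/200. \tag{9}$$

**The energy of $f$.** For an end $u$ of an edge $e$, let $\ell(u,e)$ be the sum of $|\nabla_ex_P|$ over the active boxes $P\ni u$ of rounds less than $M$. For $e=uv$ we have $|\nabla_ef|\le\ell(u,e)+\ell(v,e)$. If $P$ is the smallest of the boxes in the sum, then $\ell(u,e)=\ell_P(e)+|\nabla_ex_P|$. It follows that

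$$\mathcal R(W,f)\le4\sum_P\big(c_Pz(P)+2\mathcal R(W,x_P)\big)\le112\,\nu c_0M. \tag{10}$$

**The congestion of $\delta$.** We first route $\delta$ in the union of $W$ and $\mathcal T$. Collect its positive part at the active nodes of round $M$, and supply its negative part from the node $P_0$. Each of these two flows has congestion at most $1$ in $\mathcal T$.

It remains, for each active $P$ of a round less than $M$, to move $\nu c_P/d$ from each selected box to $P$. We do this in three steps.

1. Move the mass to the distribution $\nu c_P\pi$ along the tree. By the rounding constraints, an edge between $P$ and $\mathcal D(P)$ carries at most $\nu c_P/d$, which is less than its weight.
2. If $P$ is good, move $\nu c_Pp/3$ to $\nu c_Pq/3$ by Lemma 4.3(iii).
3. The mass now totals $\nu c_P$, and no node of $\mathcal D(P)$ holds more than $Kc_P/D$. Send it up the tree to $P$. An edge whose lower end is $i$ levels below $P$ carries at most
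$$c_P\min(\nu,K\,729^{-i})\le c_P\,\nu^{1/3}(K\,729^{-i})^{2/3}=c_P\,81^{-i},$$
which is its weight.

A tree edge is used in steps 1 and 3 for at most one $P$. Over all $P$, step 2 adds congestion at most $\sum_{i\ge1}9^{-i}<1$. So the total congestion in $\mathcal T$ is at most $5$.

The boxes whose flows use a given edge $e$ of $W$ form a chain. If $P$ is the smallest of them, then $\ell_P(e)<1$. The total flow on $e$ is thus at most $w_e(\ell_P(e)+|\nabla_ex_P|)\le2w_e$.

Extend $\delta$ by zero to $V$, and let $X\subseteq V$. Pairing the flow with the function $\chi$ of Lemma 4.2(i) gives

$$\delta(X)\le2\,cut_W(X\cap F)+5\cdot3645\cdot cut_G(X)\le C_1\,cut_H(X)$$

for an absolute constant $C_1$. Here $cut_W(X\cap F)\le cut_H(X)$ by Definition 3.3.

Finally, extend $f$ to $V$ so that $\mathcal R(H,f)=\mathcal R(W,f)$. Since $\|\delta\|_1/2\le\nu c_0$, Lemma 4.1 with (9) and (10) yields

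$$gap(H)\ge\frac{(\nu c_0M/200)^2}{C_1\cdot\nu c_0\cdot112\,\nu c_0M}=\Omega(M).\qquad\square$$

## Conclusion

For all $\rho\ge1+n^{-1/4}$, the best Cheeger gap that spectral modification can guarantee at cut similarity $\rho$ is $\Theta(\Gamma(n,\rho))$. Adding a linear number of edges attains it, and no modification does better on the grid. A constant gap requires a polynomial change in the cuts, and the smallest possible product of the two losses is $\Theta(\log^2n)$. We leave open whether the entire curve can be attained in polynomial time.
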